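# Identifying the Distribution of Present Bias and Naivete from the Demand for Commitment

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study dynamic binary choice by quasi-hyperbolic agents who differ in present bias, perceived present bias, and long run patience. Their private tastes have unknown distributions with exponential tails and may depend arbitrarily on each other and on time preferences. In one *round*, an agent accepts or declines a contract that prices next period's action, and then chooses whether to act. We assume that utility is linear in exogenous prices with full support, and that an excluded variable with infinitely many values shifts a later state transition linearly. This variable is relevant to each agent, who correctly anticipates the distribution of its effect. If contract prices and the excluded variable are drawn from a rich set of announced lotteries, two rounds nonparametrically identify the joint distribution of all three time preference parameters. One round does not, and we characterize exactly what it identifies. This includes mean present bias and the share of present-biased agents.

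## 1 Introduction

Observational studies usually identify time preferences from variables that shift future values but not current utility (Abbring and Daljord, 2020b). Abbring, Daljord, and Iskhakov (2020), henceforth ADI, applied this approach to sophisticated quasi-hyperbolic agents with present-bias factor $\beta$ and long run discount factor $\delta$. They found that it separates the two poorly, and suggested building identification on preference reversals and the demand for commitment instead. Their analysis requires serially independent shocks with a known distribution. It covers neither partially naive agents, who expect their future present-bias factor to be some $\tilde\beta>\beta$, nor populations in which time preferences differ.

We carry out their suggestion without these restrictions. In one *round*, an agent first decides whether to pay $a$ for a contract that sets the price of an action in the next period to $p$. She then decides whether to take that action. A high $p$ commits her to abstain. An excluded variable $\lambda$ linearly shifts the distribution of the state that follows. We assume that utility is linear in prices, that prices are exogenous and have full support, that unobservables have exponential tails, and that agents correctly anticipate the distribution of the effect of $\lambda$. We do not otherwise restrict tastes, learning, or serial dependence. We need neither stationarity, a known horizon, nor a reference action with zero utility.

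We first consider common time preferences. Contract demand identifies $\beta\delta$. Two values of $\lambda$ that give different mean willingness to pay for the action identify $\beta$ and $\delta$. A third value identifies $\tilde\beta$. All three have closed forms, and fewer values do not suffice in general (Theorems 1 and 2).

Our main results allow $(\beta,\tilde\beta,\delta)$ to have any distribution and to be correlated with tastes. They further require that $\lambda$ takes infinitely many values and is relevant to every agent, and that $(p,\lambda)$ is drawn from a rich set of announced lotteries. One round then identifies the joint distribution of $\beta\delta$ and

$$X=\frac{\beta}{\tilde\beta}\,U^{(1-\tilde\beta)/\tilde\beta},\tag{1}$$

where $U$ is an independent uniform variable on $(0,1)$. In general, it identifies nothing more about time preferences (Theorem 3). It therefore reveals how many agents are present biased, but not how many are sophisticated. **Two rounds, four binary choices per agent, identify the entire joint distribution of $(\beta,\tilde\beta,\delta)$** (Theorem 4).

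These results follow from one identity. We compare the $n$th moment of willingness to pay for the action with the same moment as implied by advance valuations of contracts. Both are polynomials in $\lambda$. The ratio of their coefficients on $\lambda^n$ depends on time preferences only.

The closest work on heterogeneity is Mahajan, Michel, and Tarozzi (2025). In a model with finitely many types, they point identify the type shares and the preferences of time-consistent and sophisticated agents, and set identify those of naive agents. The closest work on private information is Strack and Taubinsky (2026). They show that choice revisions rarely reveal time inconsistency, but that advance and later willingness to pay do. Our first-moment condition is a version of their idea. To our knowledge, the higher-moment conditions and the nonparametric identification of the joint distribution are new.

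Fang and Wang (2015) studied partial naivete in dynamic discrete choice, but Abbring and Daljord (2020a) showed that their identification claim is void. Levy and Schiraldi (2020) identify common time preferences from history dependence in utilities or choice sets, and Tsubota (2022) does so from finite horizon variation. Heidhues and Strack (2021) show how little stopping times reveal when the shock distribution is unknown. Acland and Levy (2015) and Carrera et al. (2022) use valuations of future incentives to measure perceived present bias, and Ahn et al. (2019) define naivete by comparing menu choice with later behavior. We use prices as special regressors, as in Lewbel (2000), and borrow standard arguments for random coefficients (Beran and Hall, 1992; Masten, 2018).

## 2 Model

### 2.1 Primitives

There are $T$ periods, with $3\le T\le\infty$. The first two choices, $d_1,d_2\in\{0,1\}$, form a round. Later choice sets are unrestricted.

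A *population* is a probability space $(\Omega,\mathcal F,P)$ carrying the following objects. The $\sigma$-fields $\mathcal F_1\subseteq\mathcal F_2$ describe what an agent knows in periods 1 and 2. Her time preferences $\tau=(\beta,\tilde\beta,\delta)$ are $\mathcal F_1$-measurable, with $0<\beta\le\tilde\beta\le1$ and $0<\delta\le1$. She weights utility $k\ge1$ periods ahead by $\beta\delta^k$ and believes that her later selves will use $\tilde\beta\delta^k$ (O'Donoghue and Rabin, 2001). Her beliefs about tastes are given by a probability $\tilde P$ that equals $P$ on $\mathcal F_1$. We write $E_1$ and $\tilde E_1$ for expectations given $\mathcal F_1$ under $P$ and $\tilde P$.

Flow utility is measured in money and equals

$$u_1(d_1)-a\,d_1\qquad\text{and}\qquad u_2(d_1,d_2)-p_{d_1}d_2,$$

with $u_t$ measurable with respect to $\mathcal F_t$. We set $p_1=p$ and distinguish two cases.

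- In the *contract case* ($\iota=0$), $p_0\in(-\infty,\infty]$ is a fixed default. With $p_0=\infty$, choosing $d_1=0$ removes the action. This covers stopping problems, in which $d_1=1$ means waiting and $d_2=1$ means stopping at price $p$.
- In the *spot case* ($\iota=1$), $p_0=p$. The future price is announced, but no commitment is offered.

The state in period 3 has distribution $(1-\lambda)Q_0+\lambda Q_1$, where $\lambda\in\Lambda\subseteq[0,1]$ is observed. For example, $\lambda$ may be the probability of an audit or of a future subsidy. The distributions $Q_0$ and $Q_1$ may depend on past choices and private information, and the econometrician need not know them. The *terms* $(a,p,\lambda)$ are announced at the start of period 1.

Let $v_j(d_1,d_2)$ be the agent's period 2 expectation, under $Q_j$, of her perceived long run value from period 3 on. This is the $\delta$-discounted utility from the strategies that she expects her later selves to use. Her selves in periods 1 and 2 foresee the same strategies, so both use $v=(1-\lambda)v_0+\lambda v_1$. Any $\mathcal F_2$-measurable $v_0$ and $v_1$ can arise, for instance as terminal payoffs when $T=3$. We therefore treat them as primitives.

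After $d_1=d$, the immediate and delayed gains from acting are

$$g_d=u_2(d,1)-u_2(d,0),\qquad b_d(\lambda)=v(d,1)-v(d,0)=c_d+\lambda r_d.$$

**Assumption 1 (Exclusion).** The terms are assigned independently of $\omega\in\Omega$, and $u_1,u_2,v_0,v_1$, and $\tilde P$ do not depend on them.

**Assumption 2 (Beliefs).** Given $\mathcal F_1$, each $r_d$ has the same distribution under $\tilde P$ as under $P$.

**Assumption 3 (Tails).** For some $\varepsilon>0$, $\exp(\varepsilon|\xi|)$ is integrable under $P$ and $\tilde P$ whenever $\xi$ is a component of $u_1,u_2,v_0$, or $v_1$.

Assumption 1 requires that perceived play from period 3 on depends on the terms only through past choices and the state. Assumption 2 is weaker than rational expectations, $\tilde P=P$. For example, the agent may be overoptimistic about $g_d$.

### 2.2 Choices

Ties are resolved in favor of action 0. Define

$$R_d(\lambda)=g_d+\beta\delta\,b_d(\lambda),\qquad Z_d(\lambda)=g_d+\tilde\beta\delta\,b_d(\lambda),\qquad Y_d(\lambda)=g_d+\delta\,b_d(\lambda).$$

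In period 2, the agent acts if $R_d>p_d$. In period 1, she believes that she will act if $Z_d>p_d$, and she values acting at $Y_d-p_d$. The option to act at price $p$ is thus worth

$$\varphi_d(p,\lambda)=\tilde E_1\big[(Y_d(\lambda)-p)\,\mathbf 1\{Z_d(\lambda)>p\}\big],\tag{2}$$

with $\varphi_d(\infty,\lambda)=0$. We compute (2) from a regular conditional distribution of $(g_d,c_d,r_d)$. Almost surely, it is then defined for all $(p,\lambda)$ and right-continuous in $p$. If $\tilde\beta<1$, it may increase with $p$, which is a demand for commitment.

The agent chooses $d_1=1$ if $W(p,\lambda)>a$, where

$$W(p,\lambda)=w(\lambda)+\beta\delta\,[\varphi_1(p,\lambda)-\varphi_0(p_0,\lambda)]\tag{3}$$

and

$$w(\lambda)=u_1(1)-u_1(0)+\beta\delta\,\tilde E_1\big[u_2(1,0)-u_2(0,0)+\delta v(1,0)-\delta v(0,0)\big].$$

## 3 Identification

Suppose that the data give the distribution of $(d_1,d_2)$ for all $(a,p)\in\mathbb R^2$ and $\lambda\in\Lambda$. An object is *identified* if it is the same in all populations that satisfy the maintained assumptions and generate these data. Assumptions 1–3 are maintained throughout. Except in Lemma 2, this section also takes $\tau$ to be common to all agents.

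### 3.1 Basic results

Variation in $a$ traces out the distribution of $W(p,\lambda)$, and thus its mean

$$\Phi(p,\lambda)=E[W(p,\lambda)].$$

Moreover, $\Pr(d_1=1,d_2=1)\to P(R_1(\lambda)>p)$ as $a\to-\infty$. This identifies the distribution of $R_1(\lambda)$. In the spot case, letting $a\to\infty$ likewise identifies that of $R_0(\lambda)$.

Even these data cannot replace an exclusion restriction. Call a population *logit* if $\tilde P=P$, each $c_d$ and $r_d$ is constant, and each $g_d$ is logistic and independent of $\mathcal F_1$.

**Theorem 1 (Nonidentification).** Suppose that a logit population with time preferences $(\beta,\tilde\beta,\delta)$ generates the data.

(i) If $|\Lambda|=1$, then for every $\beta'\in[\beta\delta,1)$, some population with time preferences $(\beta',\beta',\beta\delta/\beta')$ generates the same data.

(ii) If $|\Lambda|=2$ and $\beta<1$, then some population with time preferences $(\beta,\beta,\delta)$ generates the same data.

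These alternative populations have rational expectations, but need not be logit.

*Proof.* We treat each $d$ separately and suppress it. Let $f_\lambda$ be the density of $R(\lambda)$, and define $h_\lambda$ by

$$h_\lambda(p)f_\lambda(p)=-\frac{\partial}{\partial p}\Big(\varphi(p,\lambda)-E[(R(\lambda)-p)^+]\Big).$$

The right hand side equals $P(Z>p)-P(R>p)$ plus $(1-\tilde\beta)\delta b(\lambda)$ times the density of $Z$ at $p$. The difference $Z-R$ is constant, and the ratio of two shifted logistic densities is bounded. Hence $h_\lambda$ is bounded. Integrating gives

$$\varphi(p,\lambda)=E\big[(R+h_\lambda(R)-p)\mathbf 1\{R>p\}\big],\qquad E[h_\lambda(R)]=(1-\beta)\delta b(\lambda).$$

Consider sophisticated agents with $\beta'\delta'=\beta\delta$ and gains $g'$ and $b'(\lambda)$ that are independent of $\mathcal F_1$. Put $R'(\lambda)=g'+\beta\delta b'(\lambda)$. They have the same $\varphi$ and the same period 2 choice probabilities if, for each $\lambda\in\Lambda$,

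$$R'(\lambda)\sim R(\lambda)\qquad\text{and}\qquad(1-\beta')\delta'\,E[b'(\lambda)\mid R'(\lambda)]=h_\lambda(R'(\lambda)).\tag{4}$$

Keeping $u_1$, $u_2(\cdot,0)$, and the products $\delta v_j(\cdot,0)$ unchanged preserves $w$. So (4) implies that the data are the same.

For (i), draw $R'\sim R$ and set $b'=h_\lambda(R')/[(1-\beta')\delta']$ and $g'=R'-\beta\delta b'$.

For (ii), let $\Lambda=\{\lambda_0,\lambda_1\}$ and draw $R'(\lambda_0)$ and $R'(\lambda_1)$ independently, with the required distributions. Both variables

$$\xi_i=R'(\lambda_i)-\frac{\beta}{1-\beta}h_{\lambda_i}(R'(\lambda_i)),\qquad i=0,1,$$

have mean $E[g]$. Set $g'=\xi_0+\xi_1-E[g]$ and $b'(\lambda_i)=[R'(\lambda_i)-g']/(\beta\delta)$. Then $E[g'\mid R'(\lambda_i)]=\xi_i$, which gives (4).

In both cases $b'$ extends to an affine function of $\lambda$, and all new variables have exponential tails. ∎

### 3.2 Concentrating identification on the discount factors

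Let $f$ be a function of price with a finite limit $f(\infty)$, and write $\bar f=f-f(\infty)$. Whenever they exist, define the linear functionals

$$L_0f=-\lim_{p\to-\infty}\frac{\bar f(p)}p,\qquad L_1f=\lim_{p\to-\infty}\big[\bar f(p)+pL_0f\big],$$

and, for $n\ge2$,

$$L_nf=n(n-1)\int_{\mathbb R}p^{n-2}\big[\bar f(p)-(L_1f-pL_0f)\mathbf 1\{p<0\}\big]\,dp.$$

Applied to an ordinary consumer surplus $E[(R-p)^+]$, these return the moments of $R$. The next lemma shows what they return when the action is chosen according to one value and evaluated according to another.

**Lemma 1.** Let $Y$ and $Z$ have finite moments of all orders, and let $f(p)$ equal a constant plus $E[(Y-p)\mathbf 1\{Z>p\}]$. Then $L_0f=1$ and

$$L_nf=E\big[Z^n+nZ^{n-1}(Y-Z)\big],\qquad n\ge1.$$

*Proof.* By dominated convergence, $\bar f(p)=E[(Y-p)\mathbf 1\{Z>p\}]$. As $p\to-\infty$,

$$\bar f(p)+p=E[Y\mathbf 1\{Z>p\}]+pP(Z\le p)\to E[Y].$$

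This gives $L_0f$ and $L_1f$. For $n\ge2$, the bracket in the definition of $L_nf$ is $E[(Y-p)(\mathbf 1\{p<Z\}-\mathbf 1\{p<0\})]$. Because $|Z|^{n-1}(|Y|+|Z|)$ is integrable, Fubini's theorem gives

$$L_nf=E\Big[n(n-1)\int_0^Zp^{n-2}(Y-p)\,dp\Big]=E\big[nYZ^{n-1}-(n-1)Z^n\big].\qquad∎$$

We next difference out $g_d$ and $c_d$. For $n<|\Lambda|$, fix distinct $\lambda_0,\dots,\lambda_n\in\Lambda$. The divided difference

$$D_nf=\sum_{i=0}^n\frac{f(\lambda_i)}{\prod_{j\ne i}(\lambda_i-\lambda_j)}$$

extracts the coefficient on $\lambda^n$ from any polynomial of degree at most $n$. Define

$$\kappa=\frac{\tilde\beta}{\beta}\ge1,\qquad\theta=\frac{1-\tilde\beta}{\tilde\beta}\ge0,\qquad\rho_n=\beta\delta\,\kappa^n(1+n\theta).\tag{5}$$

Here $\kappa$ measures naivete and $\theta$ measures perceived present bias. The map $\tau\mapsto(\beta\delta,\kappa,\theta)$ is one-to-one. Zeroth powers equal one throughout.

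**Lemma 2 (Moment identity).** Whether or not $\tau$ is common, for each $n<|\Lambda|$, almost surely,

$$D_nL_nW=\rho_n\,E_1\big[(\beta\delta r_1)^n-\iota(\beta\delta r_0)^n\big].\tag{6}$$

*Proof.* The functional $L_n$ removes all terms of (3) that do not vary with $p$. Thus $L_nW=\beta\delta(L_n\varphi_1-\iota L_n\varphi_0)$. For $n=0$, the claim follows from $L_0\varphi_d=1$. For $n\ge1$, Lemma 1 gives

$$L_n\varphi_d=\tilde E_1\big[Z_d^n+nZ_d^{n-1}(Y_d-Z_d)\big].$$

Both $Z_d$ and $Y_d-Z_d$ are affine in $\lambda$, with slopes $\kappa\beta\delta r_d$ and $\theta\kappa\beta\delta r_d$. So $L_n\varphi_d$ is a polynomial of degree at most $n$, and its coefficient on $\lambda^n$ is $\kappa^n(1+n\theta)\tilde E_1[(\beta\delta r_d)^n]$. Assumption 2 allows us to replace $\tilde E_1$ by $E_1$. ∎

With common time preferences, the same calculation applies to unconditional expectations. Since $R_d$ has slope $\beta\delta r_d$ in $\lambda$, it gives

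$$D_nL_n\Phi=\rho_nm_n,\tag{7}$$

where

$$m_n\equiv D_nE\big[R_1(\lambda)^n-\iota R_0(\lambda)^n\big]=E\big[(\beta\delta r_1)^n-\iota(\beta\delta r_0)^n\big].$$

Both $D_nL_n\Phi$ and $m_n$ are known from the data. Each $n$ therefore gives one linear equation in one unknown.

### 3.3 Exclusion restrictions

**Example 1.** Take the contract case, with rational expectations, $E[g_1]=0$, and $b_1(\lambda)=\lambda$. Then $L_0\Phi=\beta\delta$ is the advance value of a dollar in period 2.

Next, $L_1\Phi/L_0\Phi=E[Y_1]=\delta\lambda$ is the advance value, in period 2 dollars, of being committed to act rather than to abstain. Once period 2 arrives, mean willingness to pay is only $\beta\delta\lambda$. This preference reversal reveals $\beta$.

Finally, $L_2\Phi/L_0\Phi=E[Y_1^2]-E[(Y_1-Z_1)^2]$. The last term, $(1-\tilde\beta)^2\delta^2\lambda^2$, is twice the loss that the agent expects from her own future choices, integrated over prices. Its curvature in $\lambda$ reveals $\tilde\beta$.

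**Theorem 2 (Common time preferences).** Suppose that Assumptions 1–3 hold and $\tau$ is common. If $m_n\ne0$ for three distinct $n<|\Lambda|$, then $\tau$ is identified. Moreover:

(i) In the contract case, $\beta\delta=\rho_0$ is identified. If $|\Lambda|\ge2$ and $m_1\neq0$, so are $\delta=\rho_1$ and $\beta=\rho_0/\rho_1$. If also $|\Lambda|\ge3$, so is
$$\tilde\beta=1-\sqrt{1-\rho_0\rho_2/\rho_1^2}.$$

(ii) In the contract case with $|\Lambda|\ge5$, $\tau$ is identified whenever $P(r_1\ne0)>0$.

(iii) In the spot case with $\Lambda$ infinite, $\tau$ is identified whenever $r_0$ and $r_1$ have different distributions.

*Proof.* By (7), $\rho_n$ is identified if $m_n\ne0$. Suppose that $\tau$ and $\tau'$ give the same $\rho_n$ at three values of $n$. Extend (5) to real $n\ge0$. The function $n\mapsto\ln\rho_n(\tau)-\ln\rho_n(\tau')$ has second derivative

$$\Big(\frac{\theta'}{1+n\theta'}\Big)^2-\Big(\frac{\theta}{1+n\theta}\Big)^2.$$

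If $\theta\ne\theta'$, it is strictly convex or strictly concave and cannot have three zeros. So $\theta=\theta'$. The function is then affine, and hence zero. Thus $\kappa$ and $\beta\delta$ also agree, and $\tau=\tau'$.

In the contract case $m_0=1$, and $m_n>0$ for every even $n$ if $P(r_1\ne0)>0$. This proves (ii). It also proves (i), because $\kappa(1+\theta)=1/\beta$ and $(1+2\theta)/(1+\theta)^2=1-(1-\tilde\beta)^2$.

For (iii), suppose that only finitely many $m_n$ are nonzero. By Assumption 3, the difference between the characteristic functions of $\beta\delta r_1$ and $\beta\delta r_0$ is real analytic. It is then a polynomial. It is also bounded and vanishes at zero, so it vanishes everywhere. Thus $r_0$ and $r_1$ have the same distribution. ∎

Part (iii) needs no commitment device. It suffices that today's choice changes the distribution of tomorrow's sensitivity to the excluded variable.

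## 4 Extension to heterogeneous time preferences

If $\tau$ varies across agents, averaging (6) weights each agent's $\rho_n$ by an unknown moment of her tastes. Equation (7) then fails. We will recover these weights from advance valuations and divide them out.

### 4.1 Model

Take the contract case and write $R=R_1$ and $r=r_1$. Let $\tau$ have any distribution, with any dependence on tastes. Let $\Lambda$ be infinite. By passing to a subset, we may take it to be countable. It can lie in an arbitrarily short interval.

In period 1, the agent is now told $a$ and a lottery $\pi$ over pairs $e=(p,\lambda)$. The pair is drawn and revealed at the start of period 2. Assumption 1 applies to $(a,\pi,e)$. She chooses $d_1=1$ if

$$W(\pi)\equiv\sum_e\pi(e)W(e)>a.$$

Let $\mathcal E=\mathbb Q\times\Lambda$, and let $\Pi$ be the countable set of lotteries on $\mathcal E$ with finite support and rational probabilities. The *one-round data* are the distributions of $(d_1,d_2)$ for all $a\in\mathbb Q$, $\pi\in\Pi$, and $e$ in the support of $\pi$. Each agent faces only one $(a,\pi,e)$. Our positive results use only

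$$s(a,\pi,e)=\Pr(d_1=1,d_2=0\mid a,\pi,e)=P\big(W(\pi)>a,\ R(\lambda)\le p\big).\tag{8}$$

**Assumption 4 (Relevance).** $P(r\ne0\mid\mathcal F_1)>0$ almost surely.

That is, no agent is sure in advance that $\lambda$ will be irrelevant to her decision. The effect may have either sign.

### 4.2 Identification from one round

In the notation of (5), the variable in (1) is $X=U^\theta/\kappa$. For all real $n\ge0$,

$$\mu_n\equiv E[X^n\mid\tau]=\frac1{\kappa^n(1+n\theta)}=\frac{\beta\delta}{\rho_n}\in(0,1].\tag{9}$$

**Theorem 3 (One round).** Consider the model of Section 4.1 under Assumptions 1–4.

(i) The function $s$ identifies the joint distribution of $(\beta\delta,X)$.

(ii) Take any two distributions of $\tau$ that imply the same distribution of $(\beta\delta,X)$. There are populations with these two distributions that satisfy Assumptions 1–4, have rational expectations, and generate the same one-round data.

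Consequently, a feature of the distribution of $\tau$ is identified in every such population if and only if it is a function of the distribution of $(\beta\delta,X)$.

*Proof of (i).* We proceed in three steps.

*Step 1: valuations and behavior.* Fix distinct $e_1,\dots,e_J\in\mathcal E$, with $e_1=(p,\lambda)$. Define a finite measure on $\mathbb R^J$ by

$$\nu(B)=P\big((W(e_1),\dots,W(e_J))\in B,\ R(\lambda)\le p\big).$$

For each $\pi\in\Pi$ with support $\{e_1,\dots,e_J\}$, the function $a\mapsto s(a,\pi,e_1)$ determines the image of $\nu$ under $x\mapsto\sum_j\pi(e_j)x_j$. It therefore determines the Fourier transform of $\nu$ on the ray through $\pi$. These rays are dense in the positive orthant, so continuity determines the transform on that orthant.

By Assumption 3, equation (3), and Jensen's inequality, $\nu$ has a finite exponential moment. Its Fourier transform is thus real analytic on $\mathbb R^J$ and is determined everywhere. This identifies $\nu$.

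Any finite subset of $\mathcal E$ can be enlarged to include any given $(p,\lambda)\in\mathcal E$. So, for each $\lambda\in\Lambda$, we have identified the joint distribution of $R(\lambda)$ and the countable family $\mathbf W=(W(e))_{e\in\mathcal E}$.

*Step 2: the weights.* Put $\alpha_n=D_nL_nW$. By right-continuity,

$$W(p,\lambda)=\lim_{k\to\infty}W(\lceil kp\rceil/k,\lambda)$$

for all real $p$. The operations $L_n$ and $D_n$ consist of limits, integrals, and finite sums. Hence $\alpha_n$ is almost surely a measurable function of $\mathbf W$, and this function is the same in every population. By Lemma 2,

$$\alpha_0=\beta\delta,\qquad\alpha_n=\rho_nE_1[(\beta\delta r)^n].$$

By Assumption 4, $\alpha_n>0$ almost surely for even $n$.

*Step 3: dividing out the weights.* Fix an even $n$, a bounded Borel function $\psi$, and $\varepsilon>0$. The variable

$$G=\psi(\alpha_0)\,\frac{\alpha_0}{\alpha_n}\,\mathbf 1\{\alpha_n>\varepsilon\}$$

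is bounded, $\mathcal F_1$-measurable, and a known function of $\mathbf W$. By Step 1, $E[G\,R(\lambda)^n]$ is identified for each $\lambda\in\Lambda$. It is a polynomial in $\lambda$ of degree at most $n$, and

$$D_nE[G\,R(\lambda)^n]=E[G(\beta\delta r)^n]=E[G\alpha_n/\rho_n]=E\big[\psi(\beta\delta)\mu_n\mathbf 1\{\alpha_n>\varepsilon\}\big].$$

As $\varepsilon\downarrow0$, this converges to $E[\psi(\beta\delta)X^n]$, by (9). All mixed moments of $(\beta\delta,X^2)$ are thus identified. Because this pair lies in $[0,1]^2$, they determine its distribution, and therefore that of $(\beta\delta,X)$.

*Proof of (ii).* For any distribution of $\tau$, construct a population with $\tilde P=P$ as follows. Let $u_1(1)$ and $g$ be standard logistic, let $U$ be uniform, and let these three variables and $\tau$ be independent. The agent learns $g$ and $U$ in period 2. For both $d$, set

$$u_1(0)=u_2(d,0)=v_j(d,0)=0,\qquad g_d=g,\qquad c_d=0,\qquad r_d=X=U^\theta/\kappa.$$

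Assumptions 1–4 hold. With $k=\lambda\beta\delta$,

$$R_d=g+kX,\qquad Z_d=g+kU^\theta,\qquad Y_d=g+k(1+\theta)U^\theta.$$

The function $z\mapsto z(g-p+kz^\theta)^+$ is absolutely continuous on $[0,1]$. Almost everywhere, its derivative is

$$\big(g-p+k(1+\theta)z^\theta\big)\,\mathbf 1\{g+kz^\theta>p\}.$$

Integrating over $U$ in (2) therefore gives

$$\varphi_d(p,\lambda)=E_1[(g+\lambda\beta\delta-p)^+].$$

So $W$ depends on $\tau$ only through $\beta\delta$, and $R_d$ depends on $(\tau,U)$ only through $(\beta\delta,X)$. The data depend on the distribution of $\tau$ only through that of $(\beta\delta,X)$. ∎

The averaging in part (ii) is related to Dekel and Lipman's (2012) representation of costly self-control as random self-indulgence. Note also that Assumption 4 can be verified from the data, because it is equivalent to $\alpha_2>0$ almost surely.

The next two results use a standard uniqueness property of the Stieltjes transform.

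**Lemma 3.** A finite measure $\nu$ on $[0,\infty)$ is determined by the values of $S(y)=\int(1+y\eta)^{-1}\nu(d\eta)$ on any nonempty open interval in $(0,\infty)$.

*Proof.* The function $S$ is analytic, so it is determined on $(0,\infty)$. If $\hat\nu$ is the Laplace transform of $\nu$, then $yS(y)=\int_0^\infty e^{-z/y}\hat\nu(z)\,dz$. Apply uniqueness of Laplace transforms twice. ∎

**Corollary 1.** Under the conditions of Theorem 3, one round identifies the share of present-biased agents, $P(\beta<1)$, and the conditional mean $E[\beta\mid\beta\delta]$. If all agents are known to be sophisticated ($\tilde\beta=\beta$), or all are known to be fully naive ($\tilde\beta=1$), it identifies the distribution of $\tau$.

*Proof.* We have $X=1$ if and only if $\kappa=1$ and $\theta=0$, that is, $\beta=1$. Also, $\mu_1=\beta$. Under full naivete, $X=\beta$. Under sophistication, $E[\psi(\beta\delta)X^n]=E[\psi(\beta\delta)/(1+n\theta)]$ for all real $n>0$. Applying Lemma 3 for each bounded $\psi\ge0$ gives the distribution of $(\beta\delta,\theta)$. ∎

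**Example 2.** Let $\beta\delta=1/5$ for everyone. In one population, all agents are sophisticated, with $\beta=1/2$. In another, half have $(\beta,\tilde\beta)=(1/4,1/2)$, and the other half are fully naive, with $\beta$ uniform on $(1/2,1)$. In both, $X$ is uniform on $(0,1)$. By Theorem 3(ii), the same one-round data can be consistent with everyone being sophisticated and with no one being so.

### 4.3 Identification from two rounds

A second round resolves this ambiguity. It only has to be offered to agents who chose $(d_1,d_2)=(1,0)$. In a stopping problem, these are the agents who have not yet stopped.

**Assumption 5 (Second round).** Agents with $(d_1,d_2)=(1,0)$ face a second round of the form in Section 4.1, in periods $t$ and $t+1$, where $3\le t\le T-2$. Their time preferences are unchanged. Its terms $(a',\pi')$ are drawn at the start of period $t$, independently of the past, from a fixed distribution that gives positive probability to each element of $\mathbb Q\times\Pi$. For every $(a,\pi,e)$ with $s(a,\pi,e)>0$, the second round satisfies Assumptions 1–4 among the agents who reach it after those first-round terms.

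In the second round, $\mathcal F_1$ is replaced by everything that the agent knows in period $t$. Her tastes may depend arbitrarily on her first-round tastes and experience, and they need not have the same distribution. She may also foresee the second round, in which case its value is part of $v_0$ and $v_1$.

The *two-round data* are the distributions of the choices in both rounds, given the terms of both rounds.

**Theorem 4 (Joint distribution).** Consider the model of Section 4.1 under Assumptions 1–5. The two-round data identify the joint distribution of $(\beta,\tilde\beta,\delta)$.

*Proof.* We use the second round to reweight the first.

*Step 1: time preferences conditional on first-round choices.* Fix a real $\ell\ge0$ and first-round terms $(a,\pi,e)$. Let $A=\{W(\pi)>a,\ R(\lambda)\le p\}$. If $P(A)>0$, apply Theorem 3(i) to the second round of the agents in $A$. This identifies the distribution of $X$ among them, and hence $E[\mu_\ell\mid A]$. Since $P(A)=s(a,\pi,e)$, it identifies $E[\mu_\ell\mathbf 1_A]$. If $P(A)=0$, this expectation is zero.

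The first round identifies $E[\mu_\ell]=E[X^\ell]>0$. We therefore know

$$s_\ell(a,\pi,e)=\frac{E\big[\mu_\ell\,\mathbf 1\{W(\pi)>a,\ R(\lambda)\le p\}\big]}{E[\mu_\ell]}$$

for all first-round terms.

*Step 2: a reweighted population.* Multiply both $P$ and $\tilde P$ by the density $\mu_\ell/E[\mu_\ell]$. This density is positive, bounded, and $\mathcal F_1$-measurable. Conditional distributions given $\mathcal F_1$ are thus unchanged, as are $W$ and $R$, and Assumptions 1–4 still hold.

In this new population, the function (8) is $s_\ell$. By Theorem 3(i), it determines the distribution of $(\beta\delta,X)$ in that population. With (9), this identifies

$$E[\psi(\beta\delta)\,\mu_n\,\mu_\ell]\tag{10}$$

for all real $n,\ell\ge0$ and all bounded Borel $\psi\ge0$.

*Step 3: separating $\kappa$ from $\theta$.* Fix an integer $k\ge1$, and set $\ell=k-n$ with $0<n<k$. Then

$$\mu_n\mu_{k-n}=\frac{\kappa^{-k}}{1+k\theta+n(k-n)\theta^2}=\frac{\kappa^{-k}}{1+k\theta}\cdot\frac1{1+y\eta},$$

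where

$$y=n(k-n),\qquad\eta=\frac{\theta^2}{1+k\theta}.$$

As $n$ varies, $y$ covers $(0,k^2/4]$. By Lemma 3, (10) determines the finite measure

$$B\mapsto E\Big[\psi(\beta\delta)\,\frac{\kappa^{-k}}{1+k\theta}\,\mathbf 1\{\eta\in B\}\Big].$$

The variable $\eta$ is a known, strictly increasing function of $\theta\ge0$, and $\tilde\beta=1/(1+\theta)$. We can therefore integrate $(1+k\theta)\tilde\beta^{\,j}$ against this measure. Taking $\psi$ to be a power, we obtain

$$E\big[(\beta\delta)^i\,\tilde\beta^{\,j}\,\kappa^{-k}\big]\qquad\text{for all integers }i,j\ge0\text{ and }k\ge1.$$

These are all the mixed moments of $(\beta\delta,\tilde\beta,1/\kappa)\in(0,1]^3$ under the finite measure $\kappa^{-1}dP$. They determine the distribution of this triple under that measure. Dividing by its third coordinate, which is positive, gives its distribution under $P$. Finally, $\beta=\tilde\beta/\kappa$ and $\delta=(\beta\delta)/\beta$. ∎

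To interpret the proof, note that $-\ln X$ is an exponential variable with location $\ln\kappa$ and scale $\theta$. One round is as informative about time preferences as observing each agent's $\beta\delta$ and one draw of this variable, which confounds location and scale. By (10), two rounds supply the equivalent of two independent draws, even though the agent's actual tastes may be arbitrarily dependent across rounds.

## 5 Concluding remarks

ADI suggested that the demand for commitment could identify present bias where exclusion restrictions struggle. Our results show that the two are complements. With unrestricted tastes, commitment demand without an excluded variable can be consistent with any $\beta\in[\beta\delta,1)$. With an excluded variable and under our assumptions, it identifies present bias, naivete, and patience, as well as their joint distribution. No stated forecasts or proxies for types are needed.

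We have replaced assumptions on unobservables by requirements on observed variation, and these requirements are strong. Prices must have full support and enter utility linearly in the period in which they are paid. This excludes agents who costlessly shift payments over time. Theorems 3 and 4 also need a rich set of lotteries, which is more likely to come from an experiment than from a market.

Finally, we have established identification and not finite-sample precision. Theorem 2(i) obtains $\beta\delta$ and $\delta$ from separate linear equations, which gives a simple starting point for estimation. Theorem 4 relies on analytic continuation and high-order moments, so estimating the full distribution will require regularization.
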